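# Average-Case Analysis of Distributed Parallel Pursuit: Connectivity Changes the Base of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of sensors whose $T$-sparse signals of length $N$ share part of their support, and we ask how many measurements the sensors save by exchanging support estimates. We analyze distributed parallel pursuit (DIPP) with Gaussian matrices, fixed iteration limits and any sparsity $1\ll T\ll N$. Correct indices turn out to spread by an explicit bootstrap percolation. For Gaussian amplitudes and small individual supports, the recovery threshold on every network of in-degree $d$ is $(1+o(1))\,T\log_d(N/T)$ measurements per sensor as $d$ grows. For binary signals, equal sensors gain nothing to leading order, whereas unequal sensors produce cascades whose thresholds we find in closed form. Finally, for every amplitude law and every number $L$ of sensors, we determine the exact threshold of the best pursuit that selects indices by correlations at single sensors. In the Gaussian case it is $(1+o(1))\,T\log_L(N/T)$, so DIPP is asymptotically optimal on complete networks.

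## I. Introduction

Compressed sensing recovers a $T$-sparse vector of length $N$ from $M\ll N$ linear measurements. Greedy algorithms such as subspace pursuit (SP) [1] do so by repeatedly improving a support estimate. When the signals of several sensors have overlapping supports, these estimates are cheap and natural messages to exchange. Sundman, Chatterjee and Skoglund [2] built DIPP on this idea. Each sensor collects the indices that receive two votes and supplies them as side information to a variant of SP called SIPP. Their simulations show performance improving with connectivity.

The existing theory does not quantify this improvement. The guarantee in [2] requires the restricted isometry property (RIP) at every sensor, and the network enters through an assumed fusion constant. The voting analysis in [3] leaves the local miss probability to be measured by experiment. Related distributed pursuits also have RIP guarantees [4], [5], and [4] considers how differently ordered amplitudes affect the number of iterations. In [6], voting lowers the required signal-to-noise ratio, but every sensor must satisfy a coherence condition that suffices for noiseless recovery on its own. Pooling all correlations at a fusion center can divide the number of measurements by a factor of order $L$ [7]. Explicit leading constants are known for some single-sensor algorithms [8], [9].

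Two questions therefore arise: (a) how many measurements does DIPP need as a function of the network, and (b) could a better use of exchanged supports need fewer? Our contributions are:

- A description of DIPP as a bootstrap percolation, which accounts for all feedback between sensors (Propositions 1 and 2).
- Matching bounds giving the threshold $T\log_d(N/T)$ for Gaussian signals (Proposition 3).
- The limiting support error for binary signals on every network (Proposition 4).
- The optimal threshold among pursuits that exchange locally selected indices, and an algorithm attaining it (Proposition 5).

To our knowledge, no sharp threshold for support exchange on a fixed network was previously known. All results are asymptotic, with the network held fixed.

The main tool is a single budget inequality. Selecting $T$ wrong columns out of $N$ can produce only a limited amount of atypical behavior, and a greedy selection spends all of it on correlation with the residual. The selected columns are therefore orthonormal apart from a known rank-one term, and the least-squares steps can be solved explicitly.

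Bootstrap percolation originates in [10]. The algorithm of Section V is a networked form of stagewise pursuit [11]. For one sensor, its threshold is a successive-cancellation condition of the kind found in [12], [13], for which we claim no novelty. Our converse uses Gaussian conditioning, as is common in message-passing analysis [14].

Section II gives the setup and Section III recalls the algorithm. Section IV analyzes DIPP, and Section V treats general support exchange.

### A. Notations and Preliminaries

Logarithms are natural, $\ell=\log(N/T)$, and $C,c$ denote positive absolute constants. The set $\operatorname{supp}(v,T)$ consists of the $T$ indices in $\{1,\dots,N\}$ at which $|v_j|$ is largest. We write $\mathcal S\sqsubset\mathcal S'$ if $|\mathcal S\setminus\mathcal S'|=o(T)$, and $\mathcal S\approx\mathcal S'$ if this holds in both directions. For vectors and matrices, $o(1)$ refers to the Euclidean and spectral norms. Singular values are denoted $s_i$.

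If $v=\bar v+o(1)$, then $\sqrt T|v_j-\bar v_j|=o(1)$ uniformly outside $o(T)$ indices. We use this whenever we rank entries. All asymptotic statements hold with probability tending to one.

We need two published facts.

**(P1)** [15] A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For an $n\times k$ standard Gaussian matrix, the same bound holds for the event $s_{\max}>\sqrt n+\sqrt k+t$ and, if $n\ge k$, for the event $s_{\min}<\sqrt n-\sqrt k-t$.

**(P2)** (Relative Vapnik–Chervonenkis inequality [16, Section 5], with Sauer's lemma.) Take $n>M$ i.i.d. points in $\mathbb R^M$. The probability that some half-space of measure at least $\rho$ contains fewer than $n\rho/2$ of them is at most $4(2en/(M+1))^{M+1}e^{-n\rho/16}$.

## II. Distributed Compressed Sensing Setup

### A. Measurements

Sensor $p\in\{1,\dots,L\}$ observes $y_p=A_px_p+e_p\in\mathbb R^{M_p}$. The entries of $A_p$ are $\mathcal N(0,1/M_p)$ and those of $e_p$ are $\mathcal N(0,\sigma^2/M_p)$. They are independent of one another and of the signals. We let

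$$T\to\infty,\qquad N/T\to\infty,\qquad \frac{M_p}{T\ell}\to R_p\in(0,\infty),\qquad \lambda_p=\sqrt{2/R_p}.$$

We call $R_p$ the *rate*, and we drop the index $p$ when possible.

### B. Mixed Support-set Model

The support of $x_p$ is $\mathcal T_p=\mathcal J\cup\mathcal I_p$, with $|\mathcal T_p|=T$.

**Assumption 1.**

1. The common part $\mathcal J$ is uniformly distributed. The individual parts $\mathcal I_p$ are independent uniform subsets of its complement, and $|\mathcal I_p|/T\to\iota\in[0,1)$.
2. The nonzero entries are $x_p(j)=\xi_{p,j}/\sqrt T$, where the $\xi_{p,j}$ are independent copies of a fixed variable $\xi$ with $\mathbb P(\xi=0)=0$.
3. The power is normalized so that $\mathbb E\xi^2+\sigma^2=1$.

Put $F(t)=\mathbb P(|\xi|\le t)$ and $G(t)=\mathbb E[\xi^2;|\xi|\le t]$.

We regard the noise as an extra Gaussian column $a_0$, with coefficient $x(0)=\sigma$, that cannot be selected. With $\mathcal K=\mathcal T\cup\{0\}$, the energy missed by a set $\mathcal U$ is

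$$\mathcal E(\mathcal U)=\|x_{\mathcal K\setminus\mathcal U}\|^2 .$$

Since $\mathbb E\xi^2<\infty$, altering $o(T)$ indices of $\mathcal U$ changes this energy by $o(1)$.

### C. Network Topology and Performance Measure

The network is a fixed directed graph without loops, and $\mathcal L_p^{\rm in}$ is the set of in-neighbors of $p$. In the ring $\mathbf C_d$ of [2], each sensor hears its $d$ predecessors.

The support error is $D_p=1-|\hat{\mathcal T}_p\cap\mathcal T_p|/T$. Its average is the measure ASCE of [2]. For $\sigma=0$ and a common rate $R$, an algorithm *succeeds* if, for every $\epsilon>0$, suitable fixed iteration limits give $\max_pD_p\le\epsilon$. Its *threshold* is the infimum of the rates at which it succeeds.

## III. Distributed Parallel Pursuit: Algorithm

Let $\operatorname{ls}(\mathcal U)$ be the vector $A_{\mathcal U}^\dagger y$ padded with zeros. Let $\operatorname{prune}(\mathcal U)\subset\mathcal U$ index its $T$ largest magnitudes.

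**SIPP** with side information $\mathcal T_{\rm si}$ starts from $\hat{\mathcal T}_0=\emptyset$ and repeats, for $l=1,2,\dots$:

1. $r=y-A\operatorname{ls}(\hat{\mathcal T}_{l-1})$ and $\grave{\mathcal T}_l=\operatorname{supp}(A^*r,T)$.
2. $\acute{\mathcal T}_l=\operatorname{prune}(\hat{\mathcal T}_{l-1}\cup\grave{\mathcal T}_l)$.
3. $\hat{\mathcal T}_l=\operatorname{prune}(\acute{\mathcal T}_l\cup\mathcal T_{\rm si})$ and $\hat x_l=\operatorname{ls}(\hat{\mathcal T}_l)$.

**Fusion** at $p$ takes the indices that occur in at least two of the current estimates of $p$ and its in-neighbors, keeping at most $T$ of them. It fills this set up to size $T$ with the largest entries of $p$'s own estimate. The result is $\mathcal T_{p,\rm si}$.

**DIPP** runs SIPP with empty side information in round $0$. Every later round consists of fusion followed by a fresh run of SIPP.

We use the iteration limits allowed in [2] as the stopping criterion. Unless stated otherwise, they are arbitrary but do not grow with $N$.

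## IV. Distributed Parallel Pursuit: Analysis

We treat SIPP first, then fusion, and then their combination.

### A. Analysis of SIPP

The first two lemmas also hold with $\mathcal K$ replaced by any set of $O(T)$ indices independent of $A$.

**Lemma 1.** Fix $\epsilon\in(0,1)$. Simultaneously for all unit vectors $u\in\mathbb R^M$, at least $Te^{\epsilon\ell}$ indices $j\notin\mathcal K$ satisfy $|\langle a_j,u\rangle|\ge(1-\epsilon)\lambda/\sqrt T$. In particular,

$$|\langle a_j,u\rangle|\ge(\lambda-o(1))/\sqrt T\qquad\text{for all } j\in\operatorname{supp}(A^*u,T).\tag{1}$$

*Proof:* See Appendix A.

For a matrix $B$, a subspace $V$ with orthogonal projector $P_V$, and a unit vector $u\in V$, define

$$\Delta(B;V,u)^2=\|(P_V-uu^*)B\|^2+\max_i|s_i(P_{V^\perp}B)-1|^2,$$

$$\Gamma(B;V)^2=\max_{u\in V,\ \|u\|=1}\left\{\|B^*u\|^2+\Delta(B;V,u)^2\right\}.$$

Both vanish for an empty matrix, and $\|P_VB\|\le\Gamma(B;V)$. Let $V_{\mathcal Z}$ be the column span of $A_{\mathcal K\cup\mathcal Z}$.

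**Lemma 2 (Budget inequality).** The singular values of $A_{\mathcal K}$ are $1+o(1)$. Uniformly over disjoint sets $\mathcal Z,\mathcal W$ outside $\mathcal K$, each of size at most $2T$,

$$\Gamma(A_{\mathcal Z};V_\emptyset)^2+\Gamma(A_{\mathcal W};V_{\mathcal Z})^2\le\lambda^2\,\frac{|\mathcal Z|+|\mathcal W|}{T}+o(1).\tag{2}$$

*Proof:* See Appendix A.

The rest of this subsection is deterministic given these lemmas and the law of large numbers for the amplitudes. The side information may therefore depend on the sensor's own data in any way.

Every run of SIPP first selects $\mathcal B=\operatorname{supp}(A^*y,T)$. We call the members of $\mathcal D=\mathcal B\setminus\mathcal T$ *decoys*.

**Lemma 3 (Model matrix).** Let $u$ be a unit vector within $o(1)$ of $V_{\mathcal D}$.

(i) For each $\epsilon>0$, only $o(T)$ indices outside $\mathcal K\cup\mathcal D$ satisfy $|\langle a_j,u\rangle|>(\lambda+\epsilon)/\sqrt T$.

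(ii) Let $\mathcal W\sqsubset\operatorname{supp}(A^*u,T)$ be disjoint from $\mathcal K\cup\mathcal D$. Up to the signs of columns outside $\mathcal K$, the matrix $A_{\mathcal K\cup\mathcal D\cup\mathcal W}$ is within $o(1)$ of the matrix with columns

$$g_j\ \ (j\in\mathcal K),\qquad g_j+\frac{\lambda}{\sqrt T}\,\bar y\ \ (j\in\mathcal D),\qquad g_j+\frac{\lambda}{\sqrt T}\,u\ \ (j\in\mathcal W).\tag{3}$$

Here the $g_j$ are orthonormal and $\bar y=\sum_{j\in\mathcal K}x(j)g_j=y+o(1)$. The vectors indexed by $\mathcal K\cup\mathcal D$ span $V_{\mathcal D}$ and do not depend on $u$ or $\mathcal W$.

The singular values of (3) are bounded away from $0$ and $\infty$. If $|\mathcal W|=o(T)$, they are at least $1/(1+\lambda)-o(1)$.

(iii) If $|\xi|$ has no atom at $\lambda$, then $\mathcal B\cap\mathcal T\approx\{j\in\mathcal T:|\xi_j|>\lambda\}$.

*Proof:* See Appendix B.

Because the condition number is bounded, least-squares solutions may be computed in the model (3) with error $o(1)$.

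**Lemma 4.** Let $\mathcal U\sqsubset\mathcal T\cup\mathcal D$. Put $E=\mathcal E(\mathcal U)$, $m=|\mathcal U\cap\mathcal D|/T$ and $\kappa=1/(1+\lambda^2mE)$. Up to $o(1)$, the vector $\operatorname{ls}(\mathcal U)$ has entries $\kappa\xi_j/\sqrt T$ on $\mathcal U\cap\mathcal T$, entries $\kappa\lambda E/\sqrt T$ on $\mathcal U\cap\mathcal D$, and zeros elsewhere. Its residual is

$$r=\kappa\Big(\sum_{j\in\mathcal K\setminus\mathcal U}x(j)g_j-\frac{\lambda E}{\sqrt T}\sum_{j\in\mathcal U\cap\mathcal D}g_j\Big)+o(1),\qquad \|r\|^2=\kappa E+o(1).\tag{4}$$

*Proof:* Use (3) with $\mathcal W=\mathcal U\setminus(\mathcal T\cup\mathcal D)$. Since $|\mathcal W|=o(T)$, the term in $u$ may be dropped. The stated coefficients leave the residual displayed in (4), because $1-\kappa\lambda^2mE=\kappa$. This residual has inner product $\kappa E$ with $\bar y$, so it is orthogonal to every model column indexed by $\mathcal U$. ∎

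We also use the standard bounds, valid for $|\mathcal U|\ge T$,

$$\frac{\|x_{\mathcal T\setminus\operatorname{prune}(\mathcal U)}\|}{\sqrt2}\le\|x-\operatorname{ls}(\mathcal U)\|\le\frac{\|A_{\mathcal K}\|}{s_{\min}(A_{\mathcal K\cup\mathcal U})}\sqrt{\mathcal E(\mathcal U)}.\tag{5}$$

For the first, put $z=\operatorname{ls}(\mathcal U)$ and $\mathcal T'=\operatorname{prune}(\mathcal U)$. Then $\|z_{\mathcal T\setminus\mathcal T'}\|\le\|z_{\mathcal T'\setminus\mathcal T}\|=\|(z-x)_{\mathcal T'\setminus\mathcal T}\|$, and the triangle inequality applies. The second follows from $\|A(x-z)\|\le\|Ax_{\mathcal K\setminus\mathcal U}\|$.

**Lemma 5 (Local contraction).** Let $\Lambda=\max(1,\lambda)$ and $\mu=c_0\Lambda^{-4}$, where $c_0$ is a small absolute constant.

(i) For every $\mathcal Z$ with $|\mathcal Z|\le2\mu T$, the singular values of $A_{\mathcal K\cup\mathcal Z}$ lie in $[0.9,1.1]$.

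(ii) Simultaneously for all $l\ge2$ with $|\hat{\mathcal T}_{l-1}\setminus\mathcal T|\le\mu T$,

$$\|x_{\mathcal T\setminus\acute{\mathcal T}_l}\|\le\tfrac14\|x_{\mathcal T\setminus\hat{\mathcal T}_{l-1}}\|+C\Lambda\sigma .$$

*Proof:* See Appendix C.

We can now describe the response of SIPP. Let $\mathcal T_{\rm si}\sqsubset\mathcal T\cup\mathcal D$, and let $\mathcal O=\mathcal T\cap(\mathcal B\cup\mathcal T_{\rm si})$ be the correct indices on offer. Suppose that $\mathcal E(\mathcal O)\to E$ and that $|\xi|$ has no atom at $\lambda$ or $\lambda E$. Define

$$\mathcal H=\{j\in\mathcal O:|\xi_j|>\lambda E\}.$$

Suppose also that $\mathcal E(\mathcal H)\to E'$ and $1-|\mathcal H|/T\to m$, and put

$$\theta=\lambda\sqrt{E'(1+\lambda^2mE')}.$$

Note that $E\le E'\le1$. Call a set $\mathcal U$ of size $T$ *stalled* if $\mathcal U\sqsubset\mathcal T\cup\mathcal D$ and $\mathcal U\cap\mathcal T\approx\mathcal H$.

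**Proposition 1 (Response of SIPP).**

(a) If $\min(\lambda,\operatorname{ess\,sup}|\xi|)<\theta<\lambda E(1+\lambda^2)$, then $\hat{\mathcal T}_l$ is stalled for every fixed $l\ge1$.

(b) If $E=0$, then $\hat{\mathcal T}_l\approx\mathcal T$ for every fixed $l\ge1$.

(c) If $\sigma=0$, $E>0$ and $\theta<\operatorname{ess\,inf}|\xi|$, then $\hat{\mathcal T}_l\approx\mathcal T$ for every fixed $l\ge2$.

*Proof:* We begin with two observations for $E>0$.

First, suppose that $\mathcal U\sqsubset\mathcal T\cup\mathcal D$, that $\mathcal U\cap\mathcal T\approx\mathcal O$, and that $\mathcal U$ contains at least $mT-o(T)$ decoys. Lemma 4 ranks $\mathcal H$ first, the decoys second and $\mathcal O\setminus\mathcal H$ last. Hence $\operatorname{prune}(\mathcal U)$ is stalled. Lemma 3(iii) gives $\mathcal B\cap\mathcal T\sqsubset\mathcal H$, so $|\mathcal D|\ge mT-o(T)$. Taking $\mathcal U=\mathcal B\cup\mathcal T_{\rm si}$ shows that $\hat{\mathcal T}_1$ is stalled.

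Second, suppose that $\hat{\mathcal T}_{l-1}$ is stalled, with residual $r$. Measure coefficients and correlations in units of $\kappa/\sqrt T$, where $\kappa=1/(1+\lambda^2mE')$. By (3) and (4), the correlation with $r$ is $\xi_j$ on $\mathcal T\setminus\mathcal H$, and it is $\lambda E'$ on the unused decoys. By (1), entering $\grave{\mathcal T}_l$ requires correlation at least $\lambda\|r\|/\kappa-o(1)=\theta-o(1)$. By Lemma 3(i), only $o(T)$ indices outside $\mathcal K\cup\mathcal D$ exceed $\theta$ by a fixed margin. Finally, $\lambda E'<\theta$, since equality would require $E'=1$ and $m=0$, which are incompatible.

(a) All but $o(T)$ indices of $\mathcal T\setminus\mathcal H$ have $|\xi_j|\le\min(\lambda,\operatorname{ess\,sup}|\xi|)<\theta$. Thus all but $o(T)$ members of $\grave{\mathcal T}_l$ lie outside $\mathcal K\cup\mathcal D$.

Apply (3) to $\hat{\mathcal T}_{l-1}\cup\grave{\mathcal T}_l$ with $u=r/\|r\|$. At a cost of $o(1)$, replace $u$ by the direction of the model residual for the part of this set in $\mathcal T\cup\mathcal D$. The new columns $g_j+\lambda u/\sqrt T$ are then orthogonal to the old ones. The old coefficients are therefore unchanged, and their magnitudes are at least $\lambda E$.

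The $T+o(T)$ new columns have Gram matrix $I+\lambda^2\mathbf 1\mathbf 1^*/T$. Their coefficients consequently tend to $\theta/(1+\lambda^2)<\lambda E$. Pruning removes them, and $\acute{\mathcal T}_l\approx\hat{\mathcal T}_{l-1}$. The first observation now applies to $\acute{\mathcal T}_l\cup\mathcal T_{\rm si}$, which completes the induction.

(b) Here $\sigma=0$. If $\mathcal T\sqsubset\mathcal U\sqsubset\mathcal T\cup\mathcal D$, then Lemma 3 and (5) show that $\operatorname{prune}(\mathcal U)$ misses energy $o(1)$. As $\mathbb P(\xi=0)=0$, this means $\operatorname{prune}(\mathcal U)\approx\mathcal T$. In particular $\hat{\mathcal T}_1\approx\mathcal T$. If $\hat{\mathcal T}_{l-1}\approx\mathcal T$, then Lemma 5 gives $\acute{\mathcal T}_l\approx\mathcal T$, and hence $\hat{\mathcal T}_l\approx\mathcal T$.

(c) By the second observation, the missing correct indices outrank all but $o(T)$ wrong ones. Thus $\mathcal T\sqsubset\hat{\mathcal T}_1\cup\grave{\mathcal T}_2$. Lemma 3(ii) and (5) give $\acute{\mathcal T}_2\approx\mathcal T$, and we continue as in (b). ∎

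So correct side information is not automatically kept. It has to outweigh the sensor's own decoys.

### B. Analysis of Fusion

**Lemma 6.** Suppose that $\hat{\mathcal T}_q\sqsubset\mathcal T_q\cup\mathcal D_q$ for all $q$. Let $\mathcal V_p$ be the set of indices of $\mathcal J$ held by at least two in-neighbors of $p$. Then

$$\mathcal V_p\sqsubset\mathcal T_{p,\rm si}\sqsubset\mathcal V_p\cup\hat{\mathcal T}_p\sqsubset\mathcal T_p\cup\mathcal D_p .$$

*Proof:* Given $\mathcal J$, the sets $\mathcal I_q\cup\mathcal D_q$ are independent and have size at most $2T$. Their laws are invariant under permutations of the complement of $\mathcal J$. Two of them thus have expected overlap at most $4T^2/(N-T)=o(T)$. Hence only $o(T)$ indices outside $\mathcal J$ receive two votes, and truncation to size $T$ removes only $o(T)$ indices. Any member of $\mathcal T_{p,\rm si}$ not held by two in-neighbors belongs to $\hat{\mathcal T}_p$. ∎

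**Remark 1.** With a single in-neighbor, fusion returns exactly the sensor's own estimate, at every problem size. Any gain of DIPP over SP on $\mathbf C_1$ therefore comes from restarting and not from communication.

### C. Analysis of DIPP

Attach independent copies $\xi_p$ of $\xi$ to the sensors. They represent the amplitudes of one common index. Starting from $O_0=\{p:|\xi_p|>\lambda_p\}$, define

$$\begin{aligned}
E_{p,k}&=\sigma^2+\iota\,G(\lambda_p)+(1-\iota)\,\mathbb E[\xi_p^2;\ p\notin O_k],\\
H_k&=\{p\in O_k:\ |\xi_p|>\lambda_pE_{p,k}\},\\
O_{k+1}&=O_0\cup\{p:\ |\mathcal L_p^{\rm in}\cap H_k|\ge2\}.
\end{aligned}\tag{6}$$

The index is offered at the sensors in $O_k$ and held by those in $H_k$. By induction, these random sets increase with $k$, and the numbers $E_{p,k}$ decrease.

**Proposition 2 (Percolation).** Let $|\xi|$ have no atoms, and let $\lambda_p\ge3$ for all $p$. If $E_{p,k}\ge1/2$ for all $p$, then after round $k$,

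$$D_p\to\iota F(\lambda_p)+(1-\iota)\,\mathbb P(p\notin H_k).$$

*Proof:* For $j\in\mathcal J$, let $O_k(j)$ and $H_k(j)$ be the sets (6) formed with the amplitudes $(\xi_{p,j})_p$. We show by induction that $\hat{\mathcal T}_p\sqsubset\mathcal T_p\cup\mathcal D_p$ and

$$\hat{\mathcal T}_p\cap\mathcal T_p\approx\{j\in\mathcal I_p:|\xi_{p,j}|>\lambda_p\}\cup\{j\in\mathcal J:p\in H_k(j)\}.\tag{7}$$

In round $k$, the offered set $\mathcal O$ is given by the right side of (7) with $O_k$ in place of $H_k$. For $k=0$ this is Lemma 3(iii). For $k\ge1$ it follows from Lemma 6 and $H_{k-1}\subset O_k$.

By the law of large numbers, the limits required in Proposition 1 exist, and $E=E_{p,k}\ge1/2$. Chebyshev's inequality gives $m\ge F(\lambda/2)\ge1-4/\lambda^2>1/2$. Therefore

$$\theta^2\ge\tfrac12\lambda^2\left(1+\tfrac94\right)>\lambda^2,\qquad \theta\le\lambda\sqrt{1+\lambda^2}<\tfrac12\lambda(1+\lambda^2).$$

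Proposition 1(a) now gives (7), and the formula for $D_p$ follows. ∎

**Proposition 3 (Gaussian signals).** Let $\xi\sim\mathcal N(0,1-\sigma^2)$, and let all sensors have rate $R$.

(a) Suppose that all in-degrees are at most $d$, where $d\ge34$, and that $R\le1/(\log d+1)$. Then $D_p\ge1-1/d$ at every sensor, whatever the fixed iteration limits.

(b) Suppose that all in-degrees are at least $d$, where $d$ exceeds an absolute constant, and that

$$\iota+\sigma^2\le(\log d)^{-8},\qquad \frac1{\log d-\log\log d}\le R\le\frac29 .$$

Then in round $1$, at every sensor and simultaneously for all $l\ge1$,

$$\|x-\hat x_l\|\le2^{-l}+C\lambda\sigma .$$

If $\sigma=0$ and this run of SIPP is allowed to continue, recovery is exact after $O(\log T)$ iterations.

*Proof:* In both parts $\lambda\ge3$, so

$$\mathbb E[\xi^2;|\xi|>\lambda]\le\sqrt{2/\pi}\,(\lambda+1/\lambda)\,e^{-\lambda^2/2}\le\frac1{2\lambda^2}.\tag{8}$$

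(a) Put $t=\lambda-1/\lambda\ge8\lambda/9$. Since $\lambda^2\ge2\log d+2$, we have $t^2/2\ge\log d$. Hence

$$\beta:=\mathbb P(|\xi|>t)\le\frac{\sqrt{2/\pi}}{td}.$$

We claim that $E_{p,k}\ge1-\lambda^{-2}$ for all $p$ and $k$. For $k=0$ this follows from (8). If it holds for $k$, then $H_k\subset\{q:|\xi_q|>t\}$. The amplitudes of the in-neighbors are independent of each other and of $\xi_p$, so

$$1-E_{p,k+1}\le\frac1{2\lambda^2}+\binom d2\beta^2\le\frac1{2\lambda^2}+\frac1{\pi t^2}\le\frac1{\lambda^2}.$$

Proposition 2 thus applies in every round, and the limit of $D_p$ is at least $1-\beta>1-1/d$.

(b) By (8) and (7), after round $0$ each sensor holds its correct indices with $|\xi_j|>\lambda$, up to $o(T)$ exceptions. Since $\lambda^2\le2\log d-2\log\log d$ and $\lambda^2\sigma^2\le1$,

$$\beta':=\mathbb P(|\xi|>\lambda)\ge c\lambda^{-1}e^{-\lambda^2/2}\ge c\,\frac{\sqrt{\log d}}{d}.$$

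A common index lacks two such in-neighbors with probability at most $(1+d\beta')e^{-(d-1)\beta'}\le(\log d)^{-8}$. This event is independent of its amplitude at $p$. With $\eta=3(\log d)^{-8}$, Lemma 6 therefore gives

$$\mathcal T_{\rm si}\sqsubset\mathcal T\cup\mathcal D,\qquad|\mathcal T_{\rm si}\setminus\mathcal T|\le\eta T,\qquad\mathcal E(\mathcal T_{\rm si})\le\eta .$$

Put $\varepsilon_l=\|x_{\mathcal T\setminus\hat{\mathcal T}_l}\|$. Lemma 3(ii) and (5) give $\varepsilon_1\le C\lambda\sqrt\eta$.

Let $\mu$ be as in Lemma 5, so that $\eta\le\mu$ for large $d$. Fewer than $\mu T/2$ amplitudes satisfy $|\xi_j|\le\mu/2$. Every set of $\mu T$ correct indices thus carries energy at least $\mu^3/8\ge c(\log d)^{-6}$. In comparison, $\varepsilon_1^2$ and $\lambda^2\sigma^2$ are $O((\log d)^{-7})$.

Suppose that $\varepsilon_{l-1}^2<\mu^3/8$, as holds for $l=2$. Then Lemma 5(ii) applies, and its conclusion shows that $\acute{\mathcal T}_l$ also misses at most $\mu T$ correct indices. The set $\acute{\mathcal T}_l\cup\mathcal T_{\rm si}$ therefore has at most $2\mu T$ wrong indices. Lemma 5(i) and (5) yield

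$$\varepsilon_l\le2\left(\|x_{\mathcal T\setminus\acute{\mathcal T}_l}\|+\sigma\right)\le\tfrac12\varepsilon_{l-1}+C\lambda\sigma .$$

Thus $\varepsilon_l^2<\mu^3/8$, and the recurrence holds for all $l\ge2$. The claimed bound follows from $\|x-\hat x_l\|\le2(\varepsilon_l+\sigma)$. Exact recovery follows because $\min_{j\in\mathcal T}|x(j)|\ge T^{-2}$ with probability tending to one. ∎

The condition $R\le2/9$ costs nothing, since a sensor may ignore surplus measurements.

**Corollary 1.** Let $d$ be large, $\sigma=0$ and $\iota\le(\log d)^{-8}$. On every network whose in-degrees all equal $d$, the threshold $R^*$ of DIPP for Gaussian signals satisfies

$$\frac1{\log d+1}\le R^*\le\frac1{\log d-\log\log d}.$$

The critical number of measurements is thus $(1+o(1))\,T\log_d(N/T)$ as $d\to\infty$. To leading order, it does not depend on the size or shape of the network, and one exchange attains it.

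Binary signals behave differently, because no sensor sees any index more strongly than the others. Put

$$\varphi(\iota)=\iota\left(1+\sqrt{1+4\iota}\right),$$

and replace (6) by the deterministic process

$$H_0=\{p:R_p>2\},\qquad H_{k+1}=H_0\cup\{p:\ R_p>2\iota^2,\ |\mathcal L_p^{\rm in}\cap H_k|\ge2\}.$$

**Proposition 4 (Binary signals).** Let $|\xi|=1$, $\sigma=0$ and $0<\iota<1$. Suppose that no $R_p$ equals $2$, $2\iota^2$ or $\varphi(\iota)$, and that SIPP makes at least two iterations. After round $k$,

$$D_p\to\begin{cases}1,&p\notin H_k,\\ \iota,&p\in H_k\text{ and }R_p<\min(2,\varphi(\iota)),\\ 0,&p\in H_k\text{ and }R_p>\min(2,\varphi(\iota)).\end{cases}$$

*Proof:* We show by induction that $\hat{\mathcal T}_p\sqsubset\mathcal T_p\cup\mathcal D_p$, and that the correct part of $\hat{\mathcal T}_p$ is approximately $\emptyset$, $\mathcal J$ or $\mathcal T_p$ in the three cases.

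If $R_p>2$, then $\mathcal B\approx\mathcal T$. If $p$ has already recovered, Lemma 6 and $|\mathcal T_{\rm si}|=T$ give $\mathcal T_{\rm si}\approx\mathcal T$. Proposition 1(b) covers both situations.

Otherwise $\lambda>1$. By Lemma 6 and the monotonicity of $H_k$, we have $\mathcal O\approx\mathcal J$ and $E=\iota$ if two in-neighbors lie in $H_{k-1}$. If they do not, or if $k=0$, then $\mathcal O\approx\emptyset$ and $E=1$.

Suppose that $\lambda E>1$, which means that $E=1$ or $R_p<2\iota^2$. Then $\mathcal H=\emptyset$ and

$$1<\theta=\lambda\sqrt{1+\lambda^2}<1+\lambda^2<\lambda E(1+\lambda^2).$$

By Proposition 1(a), the sensor holds only $o(T)$ correct indices.

Suppose instead that $E=\iota$ and $\lambda\iota<1$. Then $\mathcal H\approx\mathcal J$, $E'=m=\iota$, and $\theta^2=\lambda^2\iota(1+\lambda^2\iota^2)$. The inequality $\theta<1$ is equivalent to $R_p^2-2\iota R_p-4\iota^3>0$, that is, to $R_p>\varphi(\iota)$. In that case Proposition 1(c) gives recovery. If $\theta>1$, then

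$$\theta<\theta^2<2\lambda^2\iota\le\lambda\iota(1+\lambda^2),$$

and Proposition 1(a) leaves the sensor stalled at $\mathcal J$. ∎

With equal rates, the threshold is $2$ on every network. The gains for binary signals simulated in [2] therefore do not persist to leading order in this limit.

**Example 1.** Take $\iota=1/4$, as in [2]. On the ring $\mathbf C_2$, give two adjacent sensors a rate above $2$ and all others the rate $R$.

- If $R>(1+\sqrt2)/4\approx0.604$, recovery travels around the whole ring.
- If $1/8<R<(1+\sqrt2)/4$, the common support travels around the ring, but no weak sensor finds its individual part.
- If $R<1/8$, even a correct common support is discarded.

**Remark 2.** In [2] the columns are scaled to unit norm. Since $\log N=o(M)$, all scaling factors are $1+o(1)$. Lemmas 1 and 2, and hence all results of this section, also hold for that ensemble.

## V. Limits of Support Exchange

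We now turn to question (b). Let $\sigma=0$, and let all sensors have rate $R$.

**Definition 1.** A *nominating pursuit* maintains an initially empty set $\mathcal N$. It may read all the vectors $y_p$ and, at every sensor, the columns indexed by $\mathcal N$. In each step it chooses a sensor $p$ and a unit vector $u$ as arbitrary functions of this information. It then adds to $\mathcal N$ the $T$ indices outside $\mathcal N$ with the largest values of $|\langle a_{p,j},u\rangle|$. Its final support estimates are subsets of $\mathcal N$.

This class contains SP and DIPP, with any rule for fusing nominated indices. It allows unlimited computation and communication about those indices. It excludes pooling the correlations of indices that no sensor has selected.

Define

$$\Psi(t)=G(t)\left(\iota+(1-\iota)F(t)^{L-1}\right),\qquad R_L=2\sup_{t>0}\frac{\Psi(t)}{t^2}.$$

**Flooding pursuit** has a parameter $\epsilon>0$ and starts from $\mathcal N_0=\emptyset$. In round $k$, each sensor computes its least-squares residual $r_p$ on $\mathcal N_{k-1}$ and reports all indices with

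$$|\langle a_{p,j},r_p\rangle|>(1+\epsilon)\lambda\|r_p\|/\sqrt T .$$

The reports are relayed to all sensors and added to $\mathcal N_{k-1}$ to form $\mathcal N_k$. At the end, each sensor outputs $\operatorname{prune}(\mathcal N_k)$.

**Proposition 5 (Optimal threshold).**

(a) If $R<R_L$, there is $\eta>0$ such that every nominating pursuit with $K=(N/T)^{o(1)}$ steps has $D_p\ge\eta$ at every sensor.

(b) If $R>R_L$ and $\epsilon$ is small enough, flooding pursuit succeeds on every strongly connected network. Its reports contain $O(T)$ indices each.

*Proof:* We use Lemmas 1 and 2 with $\mathcal K=\bigcup_q\mathcal T_q$. Let $\mathcal Y(t)$ consist of those $j\in\mathcal K$ with $|x_q(j)|\le t/\sqrt T$ for all $q$. Individual supports overlap in $o(T)$ indices, so $\|(x_p)_{\mathcal Y(t)}\|^2\to\Psi(t)$.

(a) Choose $t$ with $t^2<\lambda^2\Psi(t)$, and write $\mathcal Y=\mathcal Y(t)$. Take any $\epsilon>0$ small enough that

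$$\frac{(1+\epsilon)t}{\sqrt{\Psi(t)-2\epsilon t^2}}\le(1-2\epsilon)\lambda .$$

Condition on the signals, the vectors $y_p$, all columns outside $\mathcal Y$, and any randomness of the algorithm.

Suppose that $n=\lceil\epsilon T\rceil$ members of $\mathcal Y$ are nominated. List the first $n$ as $j_1,\dots,j_n$, ordered by step and then by label. Call this list, together with the step numbers, the *schedule*. There are at most $2^{LT}K^n=e^{o(T\ell)}$ possible schedules.

Fix a schedule and replay the algorithm as follows. At each step, nominate the scheduled indices and fill the remaining places with the best new indices outside $\mathcal Y$. Each query of the replay depends only on the conditioning and on columns scheduled at earlier steps. If the schedule is the true one, these queries agree with the real ones through its last step.

Expose the columns indexed by $j_1,j_2,\dots$ in turn, at all sensors. Let $(p,u)$ be the replay query for $j_i$. Let $x'$ be the restriction of $x_p$ to $\mathcal Y\setminus\{j_1,\dots,j_{i-1}\}$, so that $\|x'\|^2\ge\Psi(t)-2\epsilon t^2$. The vector $w=A_px'$ is known before $j_i$ is exposed. Conditionally, $\langle a_{p,j_i},u\rangle$ is Gaussian with mean $x_p(j_i)\langle w,u\rangle/\|x'\|^2$ and variance at most $1/M$.

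If $\|w\|\le(1+\epsilon)\|x'\|$, this mean is at most $(1-2\epsilon)\lambda/\sqrt T$ in magnitude. Hence the event

$$\|w\|\le(1+\epsilon)\|x'\|\quad\text{and}\quad|\langle a_{p,j_i},u\rangle|\ge(1-\epsilon)\lambda/\sqrt T\tag{9}$$

has conditional probability at most $2e^{-\epsilon^2\lambda^2M/(2T)}=e^{-(\epsilon^2+o(1))\ell}$. The probability that some schedule satisfies (9) for every $i$ is therefore at most $e^{-(\epsilon^3-o(1))T\ell}$.

On the events of Lemmas 1 and 2, however, a true schedule does satisfy (9) for every $i$, because $(K+1)T\le Te^{\epsilon\ell}$. Thus fewer than $\epsilon T$ members of $\mathcal Y$ are nominated. Since $\epsilon$ can be arbitrarily small,

$$D_p\ge\iota F(t)+(1-\iota)F(t)^L-o(1).$$

The right side is bounded away from zero because $\Psi(t)>0$.

(b) Choose $\epsilon$ so that $\gamma=(1+2\epsilon)\sqrt{R_L/R}<1$, and put $t_k=(1+2\epsilon)\lambda\gamma^{k-1}$. We prove by induction that

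$$\mathcal K\setminus\mathcal Y(t_k)\sqsubset\mathcal N_k\sqsubset\mathcal K .$$

The set $\mathcal Z=\mathcal N_{k-1}\setminus\mathcal K$ has size $o(T)$, and $r_p\in V_{\mathcal Z}$. Let $\mathcal W$ consist of at most $T$ indices outside $\mathcal K$ reported by $p$. Then (2) gives $(1+\epsilon)^2|\mathcal W|\le|\mathcal W|+o(T)$. Hence $\mathcal N_k\sqsubset\mathcal K$, and each report has size $O(T)$. In particular, a report amounts to a bounded number of nominating steps.

By (2), the Gram matrix on $\mathcal K\cup\mathcal Z$ is $I+o(1)$. The correlations on $\mathcal T_p\setminus\mathcal N_{k-1}$ therefore equal $x_p+o(1)$. For $k=1$ we have $\|r_p\|\to1$, and for $k>1$ we have $\|r_p\|^2\le\Psi(t_{k-1})+o(1)$. Since $\lambda^2\Psi(t)\le(R_L/R)t^2$, in both cases

$$(1+2\epsilon)\lambda\|r_p\|\le t_k+o(1).$$

All but $o(T)$ missing indices with $|\xi_{p,j}|>t_k$ are thus reported, which completes the induction.

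The energy missed by $\mathcal N_k$ is at most $t_k^2+o(1)$. Since $t_k\to0$, success follows from (5). ∎

**Corollary 2.** For binary signals, $R_L=2$ for every $L$. For Gaussian signals with $\iota=o(1/\log L)$, we have $R_L=(1+o(1))/\log L$ as $L\to\infty$.

*Proof:* In the binary case, $\Psi$ is the indicator of $t\ge1$. In the Gaussian case, $G(t)\le t^2$, so the individual parts contribute at most $2\iota$. Fix $\epsilon\in(0,1)$. For $t^2\le(2-\epsilon)\log L$ and large $L$, we have $F(t)^{L-1}\le\exp(-L^{\epsilon/3})$. For larger $t$, use $\Psi(t)/t^2\le1/t^2$. Finally, $\Psi(t)\to1$ at $t^2=(2+\epsilon)\log L$. ∎

Under the assumptions of Corollary 1, DIPP is therefore asymptotically optimal among nominating pursuits whenever $\log d\sim\log L$. For $\iota=0$ and large $d$, it otherwise loses the factor $\log L/\log d$, which relaying recovers.

## VI. Conclusions

On a fixed network of equal sensors, the leading-order value of exchanging supports comes from differences between the amplitudes that the sensors see. Gaussian amplitudes turn $\log(N/T)$ into $\log_d(N/T)$ for DIPP, and into $\log_L(N/T)$ for the best nominating pursuit. Binary signals benefit only when some sensors are stronger than others.

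Our converse in terms of $d$ assumes fixed iteration limits, whereas the converse in terms of $L$ allows $(N/T)^{o(1)}$ steps. We have not determined the exact threshold of DIPP for Gaussian signals when the degree is small or the individual parts are large.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* For a unit vector $u$, the half-space $\{a:\langle a,u\rangle\ge(1-\epsilon)\lambda/\sqrt T\}$ has measure $\rho=e^{-((1-\epsilon)^2+o(1))\ell}$. Apply (P2) to the $n=N-O(T)$ columns outside $\mathcal K$. We have $n\rho=Te^{(2\epsilon-\epsilon^2+o(1))\ell}$, while the logarithm of the prefactor in (P2) is $O(T\ell^2)$. The failure probability thus tends to zero, and eventually $n\rho/2\ge Te^{\epsilon\ell}$. Letting $\epsilon\to0$ slowly gives (1). ∎

*Proof of Lemma 2:* The first statement follows from (P1), since $T/M\to0$.

For fixed $u$, the three quantities whose squares appear in $\Gamma^2$ are 1-Lipschitz functions, in the Frobenius norm, of $uu^*B$, $(P_V-uu^*)B$ and $P_{V^\perp}B$. These three blocks are orthogonal. The square root of the sum of squares is therefore 1-Lipschitz in $B$, and so is its maximum $\Gamma$.

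Suppose that $\dim V=O(T)$ and that $B$ has at most $2T$ columns with independent $\mathcal N(0,1/M)$ entries. By (P1), $\mathbb E\Gamma\le\eta$ for some $\eta=O(\sqrt{T/M})$. Also by (P1), $\frac M2(\Gamma-\eta)_+^2$ is stochastically dominated by a standard exponential variable.

Fix $\mathcal Z$ and $\mathcal W$, and call the two terms in (2) $\Gamma_1^2$ and $\Gamma_2^2$. Apply this domination first to $A_{\mathcal Z}$ given $A_{\mathcal K}$, and then to $A_{\mathcal W}$ given $A_{\mathcal K\cup\mathcal Z}$. We obtain

$$\mathbb P\left((\Gamma_1-\eta)_+^2+(\Gamma_2-\eta)_+^2>2z/M\right)\le(1+z)e^{-z}.$$

Since $\binom Nk\le(eN/k)^k\le e^{k\ell+T}$, there are at most $e^{(k+k')\ell+2T}$ pairs of sets of sizes $k$ and $k'$. Take $z=(k+k')\ell+T\sqrt\ell$. The union bound over all pairs tends to zero, and $2z/M=\lambda^2(k+k')/T+o(1)$. ∎

## Appendix B: Proof of Lemma 3

Let $(g_j)_{j\in\mathcal K}$ be the columns of the orthonormal polar factor of $A_{\mathcal K}$. Then $y=\bar y+o(1)$ and $\|y\|\to1$.

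Choose the signs of the decoys so that $v=A_{\mathcal D}^*y/\|y\|$ is nonnegative. By (1), $v_j\ge b$ for all $j$, where $b=(\lambda-o(1))/\sqrt T$. Thus $\|v\|^2$ alone exhausts the right side of (2) for the pair $(\mathcal D,\emptyset)$. Consequently

$$\sum_j(v_j-b)^2\le\sum_j(v_j^2-b^2)=o(1),\qquad\Delta(A_{\mathcal D};V_\emptyset,y/\|y\|)=o(1).$$

Taking $(g_j)_{j\in\mathcal D}$ from the polar factor of $P_{V_\emptyset^\perp}A_{\mathcal D}$ gives the decoy columns in (3).

Subtracting the exhausted term from (2) shows that every $\mathcal W$ outside $\mathcal K\cup\mathcal D$, of size at most $2T$, satisfies

$$\Gamma(A_{\mathcal W};V_{\mathcal D})^2\le\lambda^2|\mathcal W|/T+o(1).$$

In particular $\|A_{\mathcal W}\|=O(1)$. If $u'$ is the normalized projection of $u$ onto $V_{\mathcal D}$, it follows that

$$\|A_{\mathcal W}^*u\|^2+\Delta(A_{\mathcal W};V_{\mathcal D},u')^2\le\lambda^2|\mathcal W|/T+o(1).\tag{10}$$

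This proves (i).

In (ii), all but $o(T)$ members of $\mathcal W$ satisfy (1), so they exhaust (10). The preceding argument gives the remaining columns in (3), using the polar factor of $P_{V_{\mathcal D}^\perp}A_{\mathcal W}$.

Replace $u$ by $u'$ and express (3) in the basis $(g_j)$. The matrix becomes $I+S$, where $S$ is bounded and $S^3=0$. Its inverse $I-S+S^2$ is also bounded. If $|\mathcal W|=o(T)$, we may drop the term in $u'$, after which $S^2=0$ and $\|S\|\le\lambda+o(1)$. This proves (ii).

For (iii), note that $A_{\mathcal T}^*y=x_{\mathcal T}+o(1)$. By (1), $\mathcal B\cap\mathcal T\sqsubset\{j:|\xi_j|>\lambda-\epsilon\}$ for every $\epsilon>0$. By (i) and (3), only $o(T)$ wrong indices have correlation with $y$ above $(\lambda+\epsilon)/\sqrt T$. At most $T+o(T)$ indices therefore exceed this level, which gives $\{j\in\mathcal T:|\xi_j|>\lambda+2\epsilon\}\sqsubset\mathcal B$. Now let $\epsilon\to0$. ∎

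## Appendix C: Proof of Lemma 5

Put $\delta=2\Lambda\sqrt\mu$, so that $\Lambda\delta=2\sqrt{c_0}$. For every $\mathcal Z$ outside $\mathcal K$ with $|\mathcal Z|\le2\mu T$, inequality (2) gives $\Gamma(A_{\mathcal Z};V_\emptyset)\le\delta$. Hence

$$\|A_{\mathcal K\cup\mathcal Z}^*A_{\mathcal K\cup\mathcal Z}-I\|\le C\delta,\tag{11}$$

which proves (i).

For (ii), put

$$\mathcal Z=\hat{\mathcal T}_{l-1}\setminus\mathcal T,\qquad\mathcal X=\mathcal T\setminus\hat{\mathcal T}_{l-1},\qquad\mathcal X'=\mathcal X\setminus\grave{\mathcal T}_l .$$

The residual is $r=Aw$, where $w=x-\hat x_{l-1}$ is supported on $\mathcal K\cup\mathcal Z$ and agrees with $x$ on $\mathcal X$. By (5), $\|w\|\le2(\|x_{\mathcal X}\|+\sigma)$. If $r=0$, then $w=0$ and the claim is immediate. So assume $r\ne0$.

Choose $\mathcal Z'\subset\grave{\mathcal T}_l\setminus\mathcal X$ with $|\mathcal Z'|=|\mathcal X'|$. The correlations vanish on $\mathcal Z'\cap\hat{\mathcal T}_{l-1}$, and $w$ vanishes on the rest of $\mathcal Z'$. The selection rule and (11) give

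$$\|x_{\mathcal X'}\|-C\delta\|w\|\le\|A_{\mathcal X'}^*r\|\le\|A_{\mathcal Z'}^*r\|\le C\delta\|w\|.$$

Thus $\|x_{\mathcal X'}\|\le C\delta(\|x_{\mathcal X}\|+\sigma)$.

Next let $\mathcal W=\grave{\mathcal T}_l\setminus(\mathcal K\cup\mathcal Z)$ and $u=r/\|r\|\in V_{\mathcal Z}$. By (1) and (2),

$$\Delta(A_{\mathcal W};V_{\mathcal Z},u)\le\delta,\qquad\|P_{V_{\mathcal Z}}A_{\mathcal W}\|\le2\Lambda .$$

Consider any vector $z=A_{\mathcal K\cup\mathcal Z}v+A_{\mathcal W}v'$. Projecting onto $V_{\mathcal Z}^\perp$ gives $\|v'\|\le\|z\|/(1-\delta)$. Projecting onto $V_{\mathcal Z}$ then gives $\|v\|\le C\Lambda\|z\|$. Hence $s_{\min}(A_{\mathcal K\cup\mathcal Z\cup\mathcal W})\ge c/\Lambda$, and (5) yields

$$\|x_{\mathcal T\setminus\acute{\mathcal T}_l}\|\le C\Lambda(\|x_{\mathcal X'}\|+\sigma)\le C\Lambda\delta\|x_{\mathcal X}\|+C\Lambda\sigma .$$

It remains to choose $c_0$ so that $C\Lambda\delta\le1/4$. ∎
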